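# A Short Proof that Invertible Graph Neural Networks Are as Expressive as 1-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

The INVGNN model of Nikolentzos, Kelesis and Nakis aggregates node representations with the exponential of the adjacency matrix. Its main theoretical guarantee is that, for almost all parameters, $K$ layers separate every pair of nodes that $K$ iterations of the 1-dimensional Weisfeiler-Leman algorithm separate. The existing proof rests on two substantial results: the Lindemann–Weierstrass theorem, and an injectivity theorem for measures derived from subanalytic geometry. In this work, we give a self-contained proof that invokes neither. It consists of two elementary lemmas and one induction. It also yields more than the original statement: the hidden dimension $2n+1$, prescribed for graphs with at most $n$ nodes, can be replaced by any positive dimension, and the same parameters work for graphs of all sizes.

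## 1. Introduction

Graph Neural Networks (GNNs) compute a vector for each node of a graph, and two nodes that receive the same vector necessarily receive the same prediction. It is therefore important to know which nodes a model can tell apart. The usual benchmark is the 1-dimensional Weisfeiler-Leman (1-WL) algorithm. Standard message passing models cannot exceed it, and models with sum aggregation can attain it (Xu et al., 2019; Morris et al., 2019).

For analytic non-polynomial activations, Amir et al. (2023) showed that sum aggregation attains this benchmark with one feature per node and generic parameters. They deduced this from their finite witness theorem, whose proof uses subanalytic sets. Bravo et al. (2024) then found a direct proof of the one-feature result, based on linear independence over the rationals. Their argument uses the fact that the coefficients of a neighborhood sum are integers that count neighbors.

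Recently, Nikolentzos et al. (2026) introduced INVGNN, which replaces the neighborhood sum with the invertible operator $\exp(\mathbf{A})$. This operator mixes all nodes of a connected component with generally irrational weights, so it is not evident that a node's own color and its neighbors' colors can be recovered. Their Theorem 3.2 shows that the model nevertheless keeps pace with 1-WL. Its proof, the only one we know of, has three parts. First, three lemmas on the entries of $\exp(\mathbf{A})$ are each derived from the Lindemann–Weierstrass theorem, which Ballini & Deniskin (2021) had earlier applied to the diagonal entries. Second, the injectivity theorem of Amir et al. (2023) for weighted point sets is invoked, which is the source of the hidden dimension $2n+1$. Third, a case analysis compares the multisets of entries of two rows of $\exp(\mathbf{A})$.

In this paper, we prove the theorem without these tools. Instead of matching the entries of two rows, we *sum them over one color class*. Everything about the graph operator then reduces to one implication for integer vectors: if $\mathbf{x}^\top\exp(\mathbf{A})\mathbf{y}=0$, then $\mathbf{x}^\top\mathbf{y}=\mathbf{x}^\top\mathbf{A}\mathbf{y}=0$. This would follow from the Lindemann–Weierstrass theorem, but we prove it from scratch by evaluating the auxiliary polynomials of Hermite (1873) at the integer matrix $\mathbf{A}$ itself. No algebraic number theory is needed. In place of the injectivity theorem, we differentiate a single neuron with respect to its weights, a device familiar from universal approximation (Leshno et al., 1993). The surrounding induction follows the pattern of Bravo et al. (2024). These techniques are not ours; our contribution is the reduction and the short proof that results.

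## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\ldots,n\}$ and use $\{\!\!\{\cdot\}\!\!\}$ for multisets. All graphs are finite, undirected and unweighted. A graph with $n$ nodes has node set $[n]$ and adjacency matrix $\mathbf{A}$, and $\mathcal{N}(v)$ is the set of neighbors of $v$. Each node carries a row vector of features $\mathbf{h}_v^{(0)}\in\mathbb{R}^d$. For $\Sigma\subset\mathbb{R}^d$, let $\mathcal{G}(\Sigma)$ be the set of graphs whose feature vectors lie in $\Sigma$. If $\Sigma$ is countable, so is $\mathcal{G}(\Sigma)$. Finally, $\mathbf{e}_v$ is the $v$-th standard basis vector.

### 2.2. The Weisfeiler-Leman Algorithm

The 1-WL algorithm starts from the colors $c^{(0)}(v)=\mathbf{h}_v^{(0)}$ and refines them by

$$c^{(k)}(v)=\Big(c^{(k-1)}(v),\ \{\!\!\{c^{(k-1)}(u)\mid u\in\mathcal{N}(v)\}\!\!\}\Big).$$

Thus $c^{(k)}(u)\neq c^{(k)}(v)$ holds for two nodes of a graph exactly when some color class $C$ of $c^{(k-1)}$ contains just one of $u,v$, or contains different numbers of their neighbors. With $\mathbf{x}=\mathbf{e}_u-\mathbf{e}_v$ and $\mathbf{y}$ the indicator vector of $C$, this reads

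$$\mathbf{x}^\top\mathbf{y}\neq0\quad\text{or}\quad\mathbf{x}^\top\mathbf{A}\mathbf{y}\neq0.\tag{1}$$

### 2.3. Zeros of Analytic Functions

We use the following standard fact (see, e.g., Mityagin, 2020): *an analytic function $\Phi\colon\mathbb{R}^D\to\mathbb{R}$ that is nonzero at one point is nonzero Lebesgue almost everywhere.* For $D=1$, its zeros are isolated. For $D>1$, let $\Phi(\mathbf{s}_0,t_0)\neq0$ with $t_0\in\mathbb{R}$. By induction, $\Phi(\mathbf{s},t_0)\neq0$ for almost every $\mathbf{s}$. For each such $\mathbf{s}$, the zeros of $\Phi(\mathbf{s},\cdot)$ are isolated, and Fubini's theorem gives the claim.

## 3. The Expressive Power of INVGNN

**The model.** Fix an activation $f\colon\mathbb{R}\to\mathbb{R}$, applied entrywise, and dimensions $d_0=d,d_1,\ldots,d_K$. Layer $k\in[K]$ of INVGNN computes

$$\mathbf{h}_v^{(k)}=\sum_{j=1}^n\exp(\mathbf{A})_{v,j}\,f\Big(\mathbf{h}_j^{(k-1)}\mathbf{W}^{(k)}+\mathbf{b}^{(k)}\Big),\tag{2}$$

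where $\mathbf{W}^{(k)}\in\mathbb{R}^{d_{k-1}\times d_k}$ and $\mathbf{b}^{(k)}\in\mathbb{R}^{d_k}$. We collect all weights and biases in a vector $\theta$.

**The role of integrality.** One might hope to deduce expressiveness from the invertibility or positivity of the operator alone. The next Proposition, which is not used in the main proof, rules this out and explains why we use the integrality of $\mathbf{A}$. Similar coincidences are known for diagonal entries (Kloster et al., 2018; Deniskin & Benzi, 2021).

**Proposition 3.1.** *There is a $t\in(0,1)$ such that, if $\exp(\mathbf{A})$ is replaced by $\exp(t\mathbf{A})$ in Equation (2), then some graph has nodes $u,v$ with $c^{(1)}(u)\neq c^{(1)}(v)$ and $\mathbf{h}_u^{(1)}=\mathbf{h}_v^{(1)}$ for every $\theta$.*

*Proof.* Take the disjoint union of a star with nine leaves and a triangle, with all features equal. Let $u$ be a leaf and $v$ a node of the triangle. Their degrees differ, so their colors differ. There are $9^{\lfloor r/2\rfloor}$ walks of length $r$ from $u$ and $2^r$ from $v$. The corresponding row sums of $\exp(t\mathbf{A})$ are therefore $\cosh 3t+\frac13\sinh 3t$ and $e^{2t}$. Their difference is $-t+\mathcal{O}(t^2)$ near $0$ and is positive at $t=1$, so it vanishes at some $t\in(0,1)$. Since all features are equal, equal row sums give equal representations. □

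**Main result.** For the operator $\exp(\mathbf{A})$ itself, no such coincidence occurs.

**Theorem 3.2.** *Let $\Sigma\subset\mathbb{R}^d$ be countable, let $f\colon\mathbb{R}\to\mathbb{R}$ be analytic and not a polynomial, and let $K,d_1,\ldots,d_K$ be any positive integers. Then Lebesgue almost every $\theta$ has the following property. For all $G,G'\in\mathcal{G}(\Sigma)$ and all nodes $v$ of $G$ and $v'$ of $G'$,*

$$c^{(K)}(v)\neq c^{(K)}(v')\quad\Longrightarrow\quad\mathbf{h}_v^{(K)}\neq\mathbf{h}_{v'}^{(K)}.$$

*Proof.* The complete argument is in Appendix A. □

Theorem 3.2 of Nikolentzos et al. (2026) is the case $d_1=\cdots=d_K=2n+1$, restricted to graphs with at most $n$ nodes.

**Hidden dimension.** We may also take $d_1=\cdots=d_K=d$. All weight matrices are then square, and they are invertible for almost every $\theta$. If $f$ is also injective (e.g., Tanh), the same network is both invertible on its image and at least as expressive as 1-WL. Like the original result, Theorem 3.2 concerns exact arithmetic and gives no lower bound on the distance between representations. It does not exclude collisions in numerical experiments, such as the few that Nikolentzos et al. (2026, Table 3) report for analytic activations in dimension one.

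## 4. Conclusion

We gave an elementary proof that $K$ layers of INVGNN generically separate all nodes that $K$ iterations of 1-WL separate. Summing over a color class reduces the problem to one statement about symmetric integer matrices, which Hermite's method proves directly. One neuron per layer is then enough, whatever the size of the graphs.

## A. Proof of Theorem 3.2

We need one Lemma about the graph operator and one about the activation.

For the first, we show that the polynomials in $\mathbf{A}$ are spanned by integer matrices lying arbitrarily close to multiples of $\exp(\mathbf{A})$. The construction is Hermite's. The spanning step corresponds to the nonvanishing of a determinant evaluated by Hermite and Mahler (see Roy, 2019, Section 2.2), and here a count of roots suffices.

**Lemma A.1.** *Let $\mathbf{A}\in\mathbb{Z}^{n\times n}$ be symmetric and let $\mathbf{x},\mathbf{y}\in\mathbb{Z}^n$. If $\mathbf{x}^\top\exp(\mathbf{A})\mathbf{y}=0$, then $\mathbf{x}^\top\mathbf{A}^r\mathbf{y}=0$ for every integer $r\geq0$.*

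*Proof.* The minimal polynomial of $\mathbf{A}$ has rational coefficients. Clear their denominators to obtain $p\in\mathbb{Z}[t]$, and let $m=\deg p$. The space $\mathbb{R}[\mathbf{A}]$ of real polynomials in $\mathbf{A}$ has dimension $m$. Since $\mathbf{A}$ is symmetric, $p$ has $m$ distinct real roots, which are the eigenvalues of $\mathbf{A}$. For an integer $N\geq1$ and a real polynomial $q$ of degree less than $m$, put

$$g=\frac{p^Nq}{N!},\qquad F=g+g'+g''+\cdots,\qquad T_N(q)=F(\mathbf{A}).$$

The sum is finite, $F-F'=g$, and $T_N$ is linear in $q$.

*Step 1: if $q\in\mathbb{Z}[t]$, then $T_N(q)$ is an integer matrix.* For $j<N$, the derivative $g^{(j)}$ is divisible by $p$, so $g^{(j)}(\mathbf{A})=\mathbf{0}$. For $j\geq N$, it has integer coefficients, because the $j$-th derivative of $t^\ell$ is $j!\binom{\ell}{j}t^{\ell-j}$ and $N!$ divides $j!$.

*Step 2: for fixed $q$, we have $\mathbf{x}^\top T_N(q)\mathbf{y}\to0$ as $N\to\infty$.* Since $(e^{-t}F)'=-e^{-t}g$, every eigenvalue $\lambda$ satisfies

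$$F(0)e^{\lambda}-F(\lambda)=\frac1{N!}\int_0^\lambda e^{\lambda-t}p(t)^Nq(t)\,dt.$$

The integral grows at most exponentially in $N$, so the right side tends to $0$. Diagonalizing $\mathbf{A}$ gives $F(0)\exp(\mathbf{A})-T_N(q)\to\mathbf{0}$. Now multiply by $\mathbf{x}^\top$ and $\mathbf{y}$, and use $\mathbf{x}^\top\exp(\mathbf{A})\mathbf{y}=0$.

*Step 3: the image of $T_N$ is all of $\mathbb{R}[\mathbf{A}]$.* Both spaces have dimension $m$, so it suffices to show that $T_N$ is injective. Suppose that $q\neq0$ and $F(\mathbf{A})=\mathbf{0}$. Then $F\neq0$, and each eigenvalue $\lambda$ is a root of $F$, of some order $\mu\geq1$. Hence $g=F-F'$ vanishes at $\lambda$ to order exactly $\mu-1$. As $p^N$ divides $g$, we get $\mu\geq N+1$. Summing over the $m$ eigenvalues gives $\deg F\geq m(N+1)$. This contradicts $\deg F=\deg g<m(N+1)$.

By Steps 1 and 2, the numbers $\mathbf{x}^\top T_N(t^i)\mathbf{y}$, for $0\leq i<m$, are integers that tend to $0$. For large $N$, all $m$ of them therefore vanish. By Step 3, every $\mathbf{A}^r$ is a linear combination of the matrices $T_N(t^i)$, so $\mathbf{x}^\top\mathbf{A}^r\mathbf{y}=0$. □

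The second Lemma is a finite form of the known fact that non-polynomial activations are discriminatory (Leshno et al., 1993; Amir et al., 2023).

**Lemma A.2.** *Let $f\colon\mathbb{R}\to\mathbb{R}$ be analytic and not a polynomial. Let $a_1,\ldots,a_n\in\mathbb{R}$, and let $\mathbf{z}_1,\ldots,\mathbf{z}_n\in\mathbb{R}^D$ be row vectors, not necessarily distinct. If $\sum_j a_jf(\mathbf{z}_j\mathbf{w}+b)=0$ for all $\mathbf{w}\in\mathbb{R}^D$ and $b\in\mathbb{R}$, then $\sum_j a_j\varphi(\mathbf{z}_j)=0$ for every function $\varphi\colon\mathbb{R}^D\to\mathbb{R}$.*

*Proof.* For a multi-index $\alpha$, applying $\partial_{\mathbf{w}}^\alpha$ at $\mathbf{w}=\mathbf{0}$ gives $f^{(|\alpha|)}(b)\sum_j a_j\mathbf{z}_j^\alpha=0$ for all $b$. No derivative of $f$ vanishes identically, so $\sum_j a_j\mathbf{z}_j^\alpha=0$. The conclusion thus holds for every polynomial $\varphi$, and on a finite set every function agrees with a polynomial. □

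*Proof of Theorem 3.2.* Passing to the disjoint union of $G$ and $G'$ changes neither colors nor representations, since the exponential of a block diagonal matrix is computed blockwise. Moreover, $\mathcal{G}(\Sigma)$ is countable, and a countable union of null sets is null. It therefore suffices to treat the pairs of nodes of one fixed graph.

Call $\theta$ *$k$-good* if $c^{(k)}(u)\neq c^{(k)}(v)$ implies $\mathbf{h}_u^{(k)}\neq\mathbf{h}_v^{(k)}$ for all nodes $u,v$ of this graph. We show by induction on $k\leq K$ that almost every $\theta$ is $k$-good. Every $\theta$ is $0$-good.

Let $k\geq1$ and $c^{(k)}(u)\neq c^{(k)}(v)$. Put $\mathbf{x}=\mathbf{e}_u-\mathbf{e}_v$ and $a_j=\exp(\mathbf{A})_{u,j}-\exp(\mathbf{A})_{v,j}$. The indicator vector $\mathbf{y}$ of some color class of $c^{(k-1)}$ satisfies (1), so Lemma A.1 gives

$$\sum_j a_jy_j=\mathbf{x}^\top\exp(\mathbf{A})\mathbf{y}\neq0.$$

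By the induction hypothesis, we can fix a $(k-1)$-good $\theta$. For this $\theta$, the vector $\mathbf{h}_j^{(k-1)}$ determines $c^{(k-1)}(j)$, so $y_j=\varphi\big(\mathbf{h}_j^{(k-1)}\big)$ for some function $\varphi$. By Lemma A.2, there are $\mathbf{w}$ and $b$ with

$$\sum_j a_jf\big(\mathbf{h}_j^{(k-1)}\mathbf{w}+b\big)\neq0.$$

Keep the earlier layers fixed, and use $\mathbf{w}$ as the first column of $\mathbf{W}^{(k)}$ and $b$ as the first entry of $\mathbf{b}^{(k)}$. By Equation (2), the last sum is then the first coordinate of $\mathbf{h}_u^{(k)}-\mathbf{h}_v^{(k)}$.

This coordinate is an analytic function of $\theta$, being built from sums, products and compositions of analytic functions. We have found a point where it is nonzero, so it is nonzero almost everywhere by Section 2.3. There are finitely many pairs $u,v$, and hence almost every $\theta$ is $k$-good. The case $k=K$ is the Theorem. □
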